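# Inverse 0–1 programming needs nearly quadratically many calls to a black-box forward solver

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many forward problems an algorithm must solve in order to solve one inverse integer program, when it sees the feasible set only through an exact forward solver. For $n$ binary variables and the $L_1$ norm, we prove that $\Omega(n^2/\log^{14}n)$ calls are necessary, even with randomization. This matches the classical upper bound up to logarithmic factors. The same lower bound holds for testing membership in a 0–1 polytope by linear optimization. The main tool is a randomized encoding of integer vectors by binary vectors that nearly preserves comparisons under every linear objective.

**Keywords** Inverse optimization · Integer programming · Oracle complexity · Optimization and separation

## 1 Introduction

An inverse integer program asks for the smallest change to a target objective $d^0$ that makes a given solution $x^0$ optimal. Schaefer [13] described the inverse-feasible objectives through superadditive duality. His linear program is exponentially large, and he suggested generating its constraints as needed. Later cutting-plane algorithms obtain their constraints by solving forward problems [2,14]. Ahuja and Orlin [1] had shown, using the equivalence of optimization and separation [8], that polynomially many forward problems suffice. See also [5], and [10] for recent iteration bounds in a data-driven setting. For $n$ binary variables and data of moderate size, the center-of-gravity method needs $O(n^2\log n)$ of them. Yet an optimal solution is determined by at most $n$ of the generated constraints, so one might hope for a nearly linear number.

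We show that this hope fails for algorithms that use the forward solver as a black box. Under the $L_1$ norm with unit weights, $\Omega(n^2/\log^{14}n)$ calls are necessary for binary packing programs, with no limit on the number of rows (Theorem 4). For variables in $\{0,\dots,U\}$, with $U$ at least a fixed power of $n$, the bound is $\Omega(n^2\log U/\log(n\log U))$ (Theorem 1). Both are tight up to factors polylogarithmic in $n$ and $\log U$. The binary bound already holds for deciding whether the center of the cube lies in a 0–1 polytope (Theorem 3). It therefore applies to every black-box reduction from exact separation to optimization that works for all 0–1 polytopes. See [6] for related exact algorithms in oracle models.

Two earlier lower bounds are closest to ours. Nemirovski and Yudin [12] proved that convex minimization to accuracy $\varepsilon$ needs $\Omega(n\log(1/\varepsilon))$ subgradients; see [3] for randomized algorithms. Their subgradients shrink geometrically from one scale to the next, which integer vectors bounded by $U$ can do for only $O(\log U)$ scales. Maass and Turán [11] proved that learning a Boolean threshold function needs $\Omega(n^2)$ counterexamples. There an adversary chooses the counterexample, whereas a forward solver must return a most violated constraint. We know of no published superlinear bound for an exact forward solver over binary vectors.

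The binary case is difficult because every feasible point is a vertex and the objective can be used to fix variables. No point can be hidden near the convex hull of the others. We first hide points in this way in a general integer instance (Section 3). We then encode each point by a distribution on binary vectors (Section 4), and replace geometric hiding by statistical hiding (Section 5). Section 6 gives the upper bounds.

## 2 Preliminaries

Let $X\subseteq\{0,\dots,U\}^n$ and $x^0\in X$. As in [13], with $D=\mathbb R^n_+$, the set of *inverse-feasible* objectives is
$$D^*=\{d\in\mathbb R^n_+ : d^T(x-x^0)\le 0\ \ \forall x\in X\}.$$
Given a target $d^0\ge0$ and weights $v\ge0$, the inverse problem is
$$\min_{d\in D^*}\ \sum_j v_j|d_j-d^0_j|. \tag{1}$$

A *call* submits any $c\in\mathbb R^n$ and receives a maximizer of $c^Tx$ over $X$. An algorithm knows $n,U,x^0,d^0,v$, and learns about $X$ only through calls. It may use randomness and unlimited computation. It must succeed with probability at least $2/3$ for every $X$ and every rule for choosing maximizers. We count calls in the worst case.

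In the lower bounds, the solver breaks ties lexicographically. This amounts to a tiny perturbation of $c$, so we assume that every submitted objective is *generic*, meaning injective on the integer box. Logarithms are to base 2, and all implied constants are absolute.

We first reduce a membership problem to (1).

**Lemma 1** *Let $\emptyset\ne Z\subseteq\{0,\dots,U\}^p$, let $o=(U/2)\mathbf 1$, and let $n\ge 2p+2$. There is an instance of (1) with unit weights such that a call for $X$ can be simulated by one call for $Z$, and:*

1. *if $o\in\operatorname{conv}Z$, the optimal value is at least $2$;*
2. *if some $c$ with $\|c\|_1=1$ satisfies $c^T(z-o)\ge\eta U>0$ for all $z\in Z$, the optimal value is at most $2-2\eta$.*

*The set $X$ is down-closed and contains the unit vectors. The vectors $x^0,d^0$ do not depend on $Z$, and $d^0\in\{0,\dots,n\}^n$.*

*Proof* We may assume $n=2p+2$, since further coordinates can be left free with $x^0_j=d^0_j=0$. Put
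$$x^0=(\mathbf 0,\mathbf 0,U,U),\qquad d^0=(2,\dots,2,\,2p-1,\,2p-1).$$
Let $X$ be the down-closure in $\mathbb Z^n_+$ of $x^0$, the unit vectors, and the *lifted points*
$$(z,U\mathbf 1-z,U,0),\qquad (z,U\mathbf 1-z,0,U),\qquad z\in Z.$$
To optimize over $X$, maximize the positive part of the objective over these generators, and then set coordinates with negative coefficients to zero. This takes one call for $Z$.

Every lifted point has $(d^0)^T(x-x^0)=U$. In case 1, some convex combination of the vectors $x-x^0$, with $x$ lifted, equals $(U/2)(1,\dots,1,-1,-1)$. Its product with $d^0$ is $U$, and its product with any $d\in D^*$ is nonpositive. Hence $\|d-d^0\|_1\ge2$.

In case 2 we have $\eta\le1/2$. Take $d=d^0-(c^+,c^-,0,0)/(\frac12+\eta)\ge0$. Since
$$(c^+)^Tz+(c^-)^T(U\mathbf 1-z)=c^T(z-o)+U/2\ge(\tfrac12+\eta)U,$$
no lifted point is better than $x^0$ under $d$. Neither is a unit vector. Thus $d\in D^*$, at cost $2/(1+2\eta)\le2-2\eta$. □

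When $U=1$, this $X$ is the feasible set of a packing program of the kind studied in [13]. Its rows are $x_j\le1$ and $\sum_{j\in S}x_j\le|S|-1$ for the minimal infeasible sets $S$.

## 3 Hiding integer solutions

We construct $r$ chains of $L$ levels each, so that the levels of a chain must be discovered in order. Let $r$ be large and $L\ge3$, and put
$$Q=(rL)^{10},\qquad h=\lceil L/r\rceil,\qquad B=Q^h,\qquad M=22L^2r.$$
We work in $\mathbb Z^r\times\mathbb Z^{r+1}$, with unit vectors $e_1,\dots,e_r$ and $f_0,\dots,f_r$ in the two factors.

Let $\omega^*=(1,B^{-1},\dots,B^{-r})$. For $\tau\in Q^{-L}\mathbb Z$ with $|\tau|\le3$, let $\operatorname{dig}(\tau)\in\mathbb Z^{r+1}$ be the vector of base-$B$ digits of $|\tau|$, multiplied by the sign of $\tau$. Thus $(\omega^*)^T\operatorname{dig}(\tau)=\tau$.

Choose $\theta_1,\dots,\theta_r\in[0,1)$ independently, each with $L$ uniformly random base-$Q$ digits. Let $\theta_{il}$ be $\theta_i$ truncated to $l$ digits. *Level $l$ of chain $i$* consists of the two points
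$$y^\pm_{il}=s_l\,\bigl(\pm e_i,\ \operatorname{dig}(\mp\theta_{il}-m_l)\bigr),\qquad 1\le l\le L,$$
where $s_l=2L-l$, $m_l=2Q^{-l}$ for $l<L$, and $m_L=0$. The *guards* are the points
$$\bigl(\mathbf 0,\ \pm M(Bf_{j+1}-f_j)-\operatorname{dig}(Q^{-L})\bigr),\qquad 0\le j<r.$$
All these points are distinct, and their entries are at most $Q^{h+1}$ in absolute value. Direct substitution gives
$$(\theta,\omega^*)^Ty\le-Q^{-L}\quad\text{for all guards and all points of levels }l<L, \tag{2}$$
while
$$y^+_{iL}+y^-_{iL}=0. \tag{3}$$

Call an objective $c=(u,\omega)$ *close at $(i,l)$* if
$$|u_i-\omega_0\theta_{il}|<20L|\omega_0|Q^{-l}.$$
For fixed $c$ and fixed earlier digits, this has probability at most $41L/Q$ over the $l$th digit of $\theta_i$.

**Lemma 2** *Let $l<L$, and suppose that $c$ is not close at $(i,l)$. For every point $y$ of chain $i$ at a level beyond $l$, there is a point $y'$, either a guard or one of $y^\pm_{il}$, with $c^Ty'\ge c^Ty$.*

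*Proof* Put
$$E=|u_i-\omega_0\theta_{il}|,\qquad \eta=|\omega_0|Q^{-l}\le E/(20L),\qquad \Delta=\max_j|B\omega_{j+1}-\omega_j|.$$
By induction on $j$, $|\omega_j-\omega_0B^{-j}|\le\Delta/(B-1)$. Hence $|\omega^T\operatorname{dig}(\tau)-\omega_0\tau|\le r\Delta$, and so
$$c^Ty\le(s_l-1)(E+2\eta+r\Delta),\qquad \max_\pm c^Ty^\pm_{il}\ge s_l(E-2\eta-r\Delta).$$
If $E\ge8Lr\Delta$, the second bound exceeds the first by at least $E-4L(2\eta+r\Delta)\ge0$.

Otherwise $2\eta\le r\Delta$, and $c^Ty\le20L^2r\Delta$. The best guard has value at least $M\Delta-\eta-r\Delta\ge20L^2r\Delta$. □

The next lemma turns this into a bound on calls. Arguments of this type are familiar from lower bounds for randomized convex optimization, for example [15].

Consider random, pairwise disjoint, nonempty subsets $Z_0$ and $Z_{il}$ of an integer box, for $1\le i\le r$ and $1\le l\le L$. Let $i^*$ be an independent uniform index. Define
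$$Z^{\rm no}=Z_0\cup\bigcup_{i}\bigcup_{l<L}Z_{il},\qquad Z^{\rm yes}=Z^{\rm no}\cup Z_{i^*L}.$$
Let $Z^{(i,l)}$ be $Z^{\rm no}$ with the sets $Z_{il'}$, $l'\ge l$, removed.

**Lemma 3** *Suppose that for all $i$, all $l<L$ and all generic $c$,*
$$\Pr\Bigl[\ \max_{l'>l}\ \max_{z\in Z_{il'}}c^Tz>\max_{z\in Z_0\cup Z_{il}}c^Tz\ \Bigm|\ Z^{(i,l)}\Bigr]\le(rL)^{-3}. \tag{4}$$
*Let an algorithm make at most $r(L-1)/10$ calls. When run with the same random bits on $Z^{\rm no}$ and $Z^{\rm yes}$, it gives the same output with probability at least $4/5$.*

*Proof* Fix the random bits. The objectives submitted in the run on $Z^{(i,l)}$ are determined by that set. By a union bound, with probability at least $9/10$ the event in (4) occurs for no pair $(i,l)$ and no objective of the corresponding run. Assume this.

Suppose that the run on $Z^{\rm no}$ receives a point of chain $i$ at level $l$ or beyond. Until the first such answer, it agrees with the run on $Z^{(i,l)}$. That first answer therefore lies in $Z_{il}$. Consequently, a chain that supplies an answer at level $L-1$ supplies answers at all levels $1,\dots,L-1$. There are at most $r/10$ such chains.

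With probability at least $9/10$, chain $i^*$ is not among them. The run on $Z^{\rm no}$ then equals the run on $Z^{(i^*,L-1)}$. By our assumption, adding $Z_{i^*L}$ to $Z^{\rm no}$ changes none of its answers. □

**Theorem 1** *There is a constant $C$ such that, for all large $n$ and all $U\ge n^C$, solving (1) with unit weights requires*
$$\Omega\!\left(\frac{n^2\log U}{\log(n\log U)}\right)$$
*calls. This holds with a fixed target in $\{0,\dots,n\}^n$.*

*Proof* Take $r=\lfloor n/4\rfloor-1$ and $L=rh$, where $h$ is the largest integer for which $U'=2Q^{h+1}\le U$. Then $h\ge1$ and $h=\Omega(\log U/\log(n\log U))$. Let $Z_0$ be the guards and $Z_{il}=\{y_{il}^\pm\}$, all translated by $o=(U'/2)\mathbf 1$.

Given $Z^{(i,l)}$, the $l$th digit of $\theta_i$ is uniform. Lemma 2 therefore gives (4). By (2) and (3), $o$ lies in $\operatorname{conv}Z^{\rm yes}$ but not in $\operatorname{conv}Z^{\rm no}$. By Lemma 1, an algorithm for (1) yields a membership test whose outputs on the two sets differ with probability at least $1/3$. Lemma 3 shows that it makes more than $r(L-1)/10$ calls. □

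## 4 Encoding integer vectors by binary vectors

Ordinary binary expansion would destroy Lemma 2, because an objective could reward the bits of $s_L$ directly. The following encoding prevents this. Against it, every linear objective on the bits behaves like a linear objective on the encoded vectors, down to exponentially small tail probabilities.

**Theorem 2** *There is a constant $\kappa>0$ with the following property. For every large $q$, let $Y=\{y\in\mathbb Z^q:\|y\|_\infty\le q^{40}\}$. There are $p=O(q\log^7q)$, an affine map $\Lambda:\mathbb R^p\to\mathbb R^q$, and probability distributions $\nu_y$ on $\{z\in\{0,1\}^p:\Lambda(z)=y\}$, for $y\in Y$, such that:*

1. *$\Lambda(\frac12\mathbf 1)=0$, the coefficients of $\Lambda$ are at most $q^{O(1)}$ in absolute value, and $\nu_0$ is invariant under $z\mapsto\mathbf 1-z$;*
2. *for every $c\in\mathbb R^p$ there is $\hat c\in\mathbb R^q$ such that, for all $t\in\mathbb R$ and all $y,y'\in Y$ with $\hat c^Ty'\ge\hat c^Ty$,*
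$$\nu_{y'}(c^Tz\ge t)\ \ge\ \kappa\bigl(\nu_y(c^Tz\ge t)-q^{-20q}\bigr). \tag{5}$$

The encoding has two layers. We write $y=Hw$ for a random $w\in\mathbb Z^N$. We then split each $w_j$ into $k$ random summands, as in additive secret sharing, and write each summand with $\beta$ bits. The parameters are
$$\beta=\lceil51\log q\rceil,\qquad W=2^\beta,\qquad k=200\beta,\qquad N=6\lceil C_0\,q\log^5q\rceil,\qquad p=Nk\beta,$$
where $C_0$ is a large constant. We take $q$ large enough that $N\le q^2$.

The first layer lets us change $y$ while leaving any sixth of the coordinates of $w$ untouched. Its proof uses a Fourier method from discrepancy theory; compare [9].

**Lemma 4** *There is $H\in\{0,1\}^{q\times N}$ such that, for every set $J$ of at least $5N/6$ columns, some $R\in\{0,\pm1\}^{N\times q}$ with zero rows outside $J$ satisfies $HR=I$.*

*Proof* Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Call $\vartheta\in\mathbb R^q/\mathbb Z^q$ *far* if some $\langle\vartheta_i\rangle\ge1/8$. Choose $H$ uniformly at random. If $\vartheta$ is far, each column $H_j$ satisfies $\langle\vartheta^TH_j\rangle\ge1/16$ with probability at least $1/2$, as one sees by flipping its $i$th entry.

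By Hoeffding's inequality and a union bound, some $H$ has at least $N/3$ such columns for every far point of the grid of spacing $1/(64q)$. Fix this $H$. Rounding to the grid shows that every far $\vartheta$ has at least $N/3$ columns with $\langle\vartheta^TH_j\rangle\ge1/32$.

For $j\in J$, let $\delta_j$ independently take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $\delta_j=0$ otherwise. The characteristic function of $H\delta$ is
$$\varphi(\vartheta)=\prod_{j\in J}\cos^2(\pi\vartheta^TH_j).$$
It is $e^{-\Omega(N)}$ at far points. Since $\varphi\ge0$, zero is a most likely value of $H\delta$, so $\int\varphi\ge(2N+1)^{-q}$. Therefore
$$\Pr[H\delta=e_i]=\int\varphi(\vartheta)\cos(2\pi\vartheta_i)\,d\vartheta\ \ge\ \tfrac1{\sqrt2}(2N+1)^{-q}-2e^{-\Omega(N)}>0.$$
Take a solution of $H\delta=e_i$ as the $i$th column of $R$. □

For the second layer, a *block* consists of $k$ *shares* in $\{0,\dots,W-1\}$. Share $s$ has bits $z_{si}$, $0\le i<\beta$. The *value* of the block is
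$$\sum_{s,i}2^i(z_{si}-\tfrac12).$$
For an integer $w$ with $|w|\le q^{47}$, let $\pi_w$ be the uniform distribution on blocks of value $w$.

**Lemma 5** *Let $|w|,|w'|\le q^{47}$.*

1. *The distributions of any $k-1$ shares under $\pi_w$ and $\pi_{w'}$ have total variation distance at most $q^{-3}$.*
2. *Under $\pi_w$, any prescribed pattern on at most three bits in two shares has probability at least $1/32$.*

*Proof* A block has value zero exactly when its first $k/2$ shares have the same sum as the complements of the others. By the Cauchy–Schwarz inequality, there are at least $W^{k-1}/k$ such blocks.

Deleting one share maps the blocks of value $w$ bijectively onto the $(k-1)$-tuples whose sum lies in an interval of $W$ consecutive integers. Changing $w$ by one shifts this interval by one, which changes the set by at most $2W^{k-2}$ elements. So there are at least $W^{k-1}/(2k)$ blocks of value $w$, and the distance in part 1 is $O(kq^{47}/W)\le q^{-3}$.

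For part 2, divide the shares into $k/2$ pairs. In a uniformly random block, each pair shows the pattern independently with probability at least $1/8$. Thus fewer than $k/32$ pairs show it with probability at most $e^{-k/128}$. Conditional on the value $w$, this probability is at most $2kWe^{-k/128}\le1/2$. The expected number of pairs showing the pattern is then at least $k/64$, and the shares are exchangeable. □

Now view $z\in\{0,1\}^p$ as $N$ blocks, with vector of values $w(z)$. Call $w\in\mathbb Z^N$ *admissible* if $\|w\|_\infty\le q^{47}$. For such $w$, let $\Pi_w=\pi_{w_1}\otimes\dots\otimes\pi_{w_N}$.

The main step is the following lemma. Its proof combines a counting argument in the spirit of Erdős [7] with Lindeberg's replacement method.

**Lemma 6** *For every $c\in\mathbb R^p$ there are a set $J$ of $5N/6$ blocks and a vector $\alpha\in\mathbb R^N$ with the following property. If $w$ and $w+\delta$ are admissible and $\delta$ is supported on $J$, then for all $t$,*
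$$\Pi_w(c^Tz\ge t)\le O(1)\,\Pi_{w+\delta}(c^Tz\ge t+\alpha^T\delta)+e^{-\Omega(N/\log^4q)}. \tag{6}$$

*Proof* Within a block, let $e_{si}$ be the unit vector of bit $z_{si}$. A *move* is a vector of the form
$$e_{si}-e_{1i}\quad(s\ne1)\qquad\text{or}\qquad e_{1,i+1}-e_{1i}-e_{2i}.$$
Moves preserve the value of the block. Let $a_j$ be the maximum of $|c^Tm|$ over the moves $m$ of block $j$. Call the $N/6$ blocks with the largest $a_j$ *heavy*. Let $a$ be the smallest $a_j$ among them, and let $J$ consist of the other blocks.

*Step 1: the objective is nearly proportional to the value on each block of $J$.* In such a block, $|c_{1,i+1}-2c_{1i}|\le2a$ and $|c_{si}-c_{1i}|\le a$. Put $\alpha_j=c_{1,\beta-1}/2^{\beta-1}$. Downward induction on $i$ gives $|c_{1i}-\alpha_j2^i|\le2a$, and hence $|c_{si}-\alpha_j2^i|\le3a$. The contribution of block $j$ to $c^Tz$ is therefore
$$\text{constant}+\alpha_jw_j(z)+\xi_j,$$
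where $\xi_j$ is a linear form in its bits whose coefficients have absolute sum at most $3k\beta a$.

Put $\alpha_j=0$ outside $J$. If $a=0$, all $\xi_j$ vanish and the two probabilities in (6) are equal. Assume that $a>0$, and set
$$\gamma=\frac1{72k\beta},\qquad \ell=\frac a{12\gamma}=6k\beta a.$$

*Step 2: the heavy blocks have a slowly varying tail.* Let $G_0(t)$ be the probability that the heavy blocks contribute at least $t$. It is the same under $\Pi_w$ and $\Pi_{w+\delta}$.

In each heavy block, choose a move or its negative $m$ with $c^Tm\ge a$. Call the block *active* if its bits on the support of $m$ equal $m^+$ or $m^-$. By Lemma 5, the number $N'$ of active blocks is at least $N/400$, except with probability $e^{-\Omega(N)}$.

Condition on the set of active blocks and on all bits outside the supports of their chosen moves. What remains is a uniform point of $\{+,-\}^{N'}$. Changing a minus to a plus raises the contribution by at least $a$.

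All but an $e^{-2\gamma^2N'}$ fraction of the points have at least $(\frac12-\gamma)N'$ minus signs. Each such point has at least $(\frac12-\gamma)N'$ upper neighbors. Each of those neighbors has at most $(\frac12+\gamma)N'+1$ lower neighbors. Counting these edges and averaging over the conditioning gives
$$G_0(t)\le(1+6\gamma)G_0(t+a)+\varepsilon_0,\qquad \varepsilon_0=e^{-\Omega(\gamma^2N)}.$$

Let $G=G_0+\varepsilon_0/(6\gamma)$. Then $G$ is nonincreasing and $G(t)\le(1+6\gamma)G(t+a)$. It follows that
$$G(t+x)\le2e^{|x|/(2\ell)}G(t)\qquad\text{for all real }t,x. \tag{7}$$

*Step 3: smoothing.* Define
$$F(t)=\frac1\ell\int_{\mathbb R}\frac{G(s)}{\cosh((t-s)/\ell)}\,ds.$$
By (7), $F$ and $G$ are within constant factors of each other. For real $x$ and complex $|\zeta|\le1$, we have $|\cosh(x+\zeta)|\ge e^{-1}\cos(1)\cosh x$. So $F$ extends analytically to the disk of radius $\ell$ about any real $t$, and is $O(F(t))$ there. Cauchy's estimates give
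$$F(t-\xi)=\sum_{i\ge0}F_i(t)(\xi/\ell)^i\quad\text{for }|\xi|\le\ell/2,\qquad |F_i(t)|=O(F(t)).$$

*Step 4: replacement.* For $j\in J$, let $\xi_j$ and $\xi'_j$ denote the form of Step 1 under $\pi_{w_j}$ and $\pi_{w_j+\delta_j}$, respectively. Both are at most $\ell/2$ in absolute value.

For $i<k$, every monomial of $(\xi_j/\ell)^i$ involves at most $k-1$ shares, and the coefficients have absolute sum at most $2^{-i}$. By Lemma 5, the $i$th moments of $\xi_j/\ell$ and $\xi'_j/\ell$ differ by at most $2^{-i}q^{-3}$. For $i\ge k$ they differ by at most $2^{1-i}$. Since $2^{-k}\le q^{-3}$, and $F(t-\xi'_j)=\Omega(F(t))$ by (7), we obtain
$$\mathbb E F(t-\xi_j)\le(1+O(q^{-3}))\,\mathbb E F(t-\xi'_j)\qquad\text{for every }t.$$

The blocks are independent, so we can replace them one at a time. There are at most $q^2$ of them, and $F$ and $G$ are comparable. Thus, for every $t'$,
$$\mathbb E\,G\Bigl(t'-\sum_{j\in J}\xi_j\Bigr)\le O(1)\,\mathbb E\,G\Bigl(t'-\sum_{j\in J}\xi'_j\Bigr).$$
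Take $t'$ to be $t-\alpha^Tw$ minus the constants of Step 1. With $G_0$ in place of $G$, the two expectations are the two probabilities in (6). Finally, $G-G_0=e^{-\Omega(N/\log^4q)}$. □

*Proof of Theorem 2* Put $\Lambda(z)=Hw(z)$. Let $P$ be the probability distribution on $\mathbb Z^N$ with $P(w)$ proportional to $\exp(-\|w\|_1/q^{44})$. Define the measure
$$\mu_y=\sum_{\substack{w\text{ admissible}\\ Hw=y}}P(w)\,\Pi_w.$$
We show below that its total mass $|\mu_y|$ is positive, and we set $\nu_y=\mu_y/|\mu_y|$. Part 1 is then immediate, since complementing the bits negates $w(z)$.

Given $c$, take $J,\alpha$ from Lemma 6 and $R$ from Lemma 4. Put $\hat c=R^T\alpha$. For $y,y'\in Y$, the vector $\delta=R(y'-y)$ is supported on $J$ and satisfies
$$H\delta=y'-y,\qquad \|\delta\|_1\le q^{44},\qquad \alpha^T\delta=\hat c^T(y'-y).$$
In particular, $P(w)\le e\,P(w+\delta)$. The vectors $w$ for which $w$ or $w+\delta$ is inadmissible have total probability at most $e^{-N}$. Summing (6) over the others with $Hw=y$, and taking $C_0$ large, gives
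$$\mu_y(c^Tz\ge t)\le O(1)\,\mu_{y'}\bigl(c^Tz\ge t+\hat c^T(y'-y)\bigr)+q^{-80q}. \tag{8}$$

A sample from $P$ is the difference of two independent copies of a vector $g$ with independent geometric entries. With probability at least $1/2$, the vector $Hg$ lies in a fixed set of at most $q^{50q}$ points. The Cauchy–Schwarz inequality then gives
$$|\mu_0|\ge\tfrac14q^{-50q}-e^{-N}.$$
Let $t\to-\infty$ in (8). It follows that all $|\mu_y|$, $y\in Y$, are $\Omega(q^{-50q})$ and are within constant factors of each other. Dividing (8) by $|\mu_y|$ proves (5). □

## 5 Hiding binary solutions

We now encode the construction of Section 3, giving each level many more representatives than the next.

Let $3\le L\le r$ and $q=2r+1$. Then $h=1$, and all points of Section 3 have entries at most $Q^2\le q^{40}$ in absolute value. Apply Theorem 2. Let $Z_0$ be the union of the supports of $\nu_y$ over the guards $y$. Given $\theta$, let $Z_{il}$ consist of
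$$N_l=Q^{L-l+1}$$
independent samples from each of $\nu_{y^+_{il}}$ and $\nu_{y^-_{il}}$. These subsets of $\{0,1\}^p$ are pairwise disjoint because their images under $\Lambda$ are. Write $o=\frac12\mathbf 1$.

**Proposition 1** *For large $r$, these sets satisfy (4). Moreover:*

1. *some $c$ with $\|c\|_1=1$ satisfies $c^T(z-o)\ge r^{-O(L)}$ for all $z\in Z^{\rm no}$;*
2. *$o\in\operatorname{conv}Z^{\rm yes}$ with probability at least $0.99$.*

*Proof* Fix $i$, $l<L$ and $c$, and condition on $Z^{(i,l)}$. The $l$th digit of $\theta_i$ is still uniform, and $\hat c$ depends only on $c$. So $\hat c$ is close at $(i,l)$ with probability at most $41L/Q$.

Condition also on a value of $\theta$ for which $\hat c$ is not close. The samples at levels $l,\dots,L$ of chain $i$ still have their original distributions. Let $y$ be a point of that chain at a level beyond $l$. By Lemma 2, there is $y'$, a guard or one of $y^\pm_{il}$, with $\hat c^Ty'\ge\hat c^Ty$.

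Put $\sigma=Q^{1/2}/N_l$, and let $t$ be the largest number with $\nu_y(c^Tz\ge t)\ge\sigma$. There are at most $N_l/Q$ samples from $\nu_y$. The probability that one has value greater than $t$ is thus at most $Q^{-1/2}$.

On the other hand, $\sigma\ge Q^{-L}\ge r^{-20r}\ge2q^{-20q}$. By (5),
$$\nu_{y'}(c^Tz\ge t)\ge\kappa\sigma/2.$$
If $y'$ is a guard, $Z_0$ contains a point of value at least $t$. Otherwise $Z_{il}$ contains one, except with probability $\exp(-\kappa Q^{1/2}/2)$. Summing over $y$ bounds the probability in (4) by
$$\frac{41L}{Q}+2L\bigl(Q^{-1/2}+e^{-\kappa Q^{1/2}/2}\bigr)\le(rL)^{-3}.$$

For part 1, the function $z\mapsto-(\theta,\omega^*)^T\Lambda(z)$ is linear in $z-o$, and its coefficients have absolute sum at most $r^{O(1)}$. By (2), it is at least $Q^{-L}$ on $Z^{\rm no}$. Normalizing it gives $c$.

For part 2, consider any halfspace $S=\{z:c^Tz\ge c^To\}$. By symmetry, $\nu_0(S)\ge1/2$. By (3), one of the points $y'=y^\pm_{i^*L}$ has $\hat c^Ty'\ge0$. For this point, (5) gives $\nu_{y'}(S)\ge\kappa/3$.

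Halfspaces cut out at most $2^{O(p^2)}$ subsets of the cube, by the usual bound on the number of regions of a hyperplane arrangement. A set of measure at least $\kappa/3$ is missed by $N_L=Q$ samples with probability at most $e^{-\kappa Q/3}$. Since $Q\ge r^{10}$ and $p\le r^2$, with probability at least $0.99$ the set $Z_{i^*L}$ meets every such $S$. Then no hyperplane strictly separates $o$ from $Z^{\rm yes}$. □

**Theorem 3** *Deciding whether $\frac12\mathbf 1\in\operatorname{conv}Z$, for an unknown nonempty $Z\subseteq\{0,1\}^n$ accessed through calls, requires $\Omega(n^2/\log^{14}n)$ calls.*

*Proof* Take $L=r=\Theta(n/\log^7n)$ with $p\le n$, and leave the remaining $n-p$ coordinates free. By Proposition 1, a correct algorithm gives different outputs on $Z^{\rm no}$ and $Z^{\rm yes}$ with probability at least $1/3-0.01>1/5$. Lemma 3 shows that it makes more than $r(r-1)/10$ calls. □

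**Theorem 4** *There is a constant $C$ such that the following holds for all large $n$ and $2^{-n}\le\varepsilon\le n^{-C}$. For an unknown $X\subseteq\{0,1\}^n$, estimating the optimal value of (1) to within $\pm\varepsilon$ requires*
$$\Omega\!\left(\frac{n\log(1/\varepsilon)}{\log^{14}n}\right)$$
*calls. In particular, solving (1) exactly requires $\Omega(n^2/\log^{14}n)$ calls. These bounds hold with unit weights, a fixed $x^0$ and a fixed target in $\{0,\dots,n\}^n$, even if $X$ is known to be the feasible set of a packing program with an unrestricted number of rows.*

*Proof* Take $r=\Theta(n/\log^7n)$ with $2p+2\le n$, and
$$L=\min\{r,\ \lfloor\kappa_1\log(1/\varepsilon)/\log n\rfloor\}.$$
Choose the constant $\kappa_1$ so small that the margin $\eta=r^{-O(L)}$ in Proposition 1 exceeds $\varepsilon$. Then choose $C$ so that $L\ge3$.

By Lemma 1, an estimate within $\pm\varepsilon$ distinguishes the two cases of Proposition 1. As in the proof of Theorem 3, this takes $\Omega(rL)$ calls. Finally,
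$$rL=\Omega\!\left(\min\left\{\frac{n^2}{\log^{14}n},\ \frac{n\log(1/\varepsilon)}{\log^8n}\right\}\right),$$
and $\log(1/\varepsilon)\le n$. □

## 6 Solving inverse problems with few calls

The upper bounds come from standard methods, and we include proofs to make the comparison precise. Let $f$ be convex on a convex body in $\mathbb R^n$, with $|f|\le F$. The center-of-gravity method finds a point within $\varepsilon$ of the minimum value using $O(n\log(2F/\varepsilon))$ values and subgradients [4, Theorem 2.1]. One call gives the value and a subgradient of
$$g(d)=\max_{x\in X}d^T(x-x^0)\ge0.$$

**Proposition 2** *Let $n\ge2$. If $d^0$ and $v$ are integral with entries at most $(nU)^n$, then $O(n^2\log(nU))$ calls suffice to solve (1). If $U=1$, $v=\mathbf 1$ and $d^0\in[0,n]^n$, then $O(n\log(n/\varepsilon))$ calls suffice to estimate its value to within $\pm\varepsilon$, for $0<\varepsilon<1$.*

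*Proof* For $0\in S\subseteq\{-U,\dots,U\}^n$, let $\mathrm{val}(S)$ be the value of (1) with $S$ in place of $X-x^0$. By Cramer's rule, there is $K=(nU)^{O(n)}$ such that, for every $S$:

- $\mathrm{val}(S)$ has denominator at most $K$;
- it is attained in $[0,K]^n$;
- some optimal multipliers for the constraints $d^Ty\le0$, $y\in S$, have sum at most $K$.

Hence the minimum of $f(d)=\sum_jv_j|d_j-d^0_j|+Kg(d)$ over $[0,K]^n$ is $\mathrm{val}(X-x^0)$. With $O(n\log K)$ calls, find $\tilde d$ whose value exceeds this minimum by less than $K^{-2}$. Let
$$S=\{y\in\{-U,\dots,U\}^n:\tilde d^Ty\le g(\tilde d)\}.$$
This set is known and contains $X-x^0$. The bound on the multipliers gives
$$\mathrm{val}(X-x^0)\le\mathrm{val}(S)\le f(\tilde d).$$
By the bound on denominators, the first two values are equal. Any optimal solution for $S$ therefore solves (1), and finding one takes no further calls.

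For the second statement, let $d\ge0$ and $\lambda=g(d)$. The vector $(d+\lambda(2x^0-\mathbf 1))^+$ is inverse-feasible, because its product with each $x-x^0$ is either zero or at most $d^T(x-x^0)-\lambda$. It is within $L_1$ distance $n\lambda$ of $d$. So it suffices to minimize $\|d-d^0\|_1+ng(d)$ over $[0,n+n^2]^n$. □

The choice of norm matters. The next proposition is the Newton approach to $L_\infty$ inverse problems, as in [16].

**Proposition 3** *For $X\subseteq\{0,1\}^n$, at most $n+1$ calls suffice to minimize $\|d-d^0\|_\infty$ over $D^*$.*

*Proof* Among nonnegative vectors within distance $\lambda$ of $d^0$, the vector $d(\lambda)=(d^0+\lambda(2x^0-\mathbf 1))^+$ minimizes all products $d^T(x-x^0)$ simultaneously. We therefore need the first zero of the convex function $g(d(\lambda))$. Wherever this function is positive, a call gives a supporting line with slope in $\{-n,\dots,-1\}$. Start at $\lambda=0$ and repeatedly move to the zero of that line. The slopes increase strictly until the function vanishes. □

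Table 1 collects the bounds.

**Table 1** Calls needed to solve the inverse problem exactly, with unit weights and a target in $\{0,\dots,n\}^n$

| Variables | Norm | Lower bound | Upper bound |
|---|---|---|---|
| binary | $L_1$ | $\Omega(n^2/\log^{14}n)$ | $O(n^2\log n)$ |
| $\{0,\dots,U\}$, $U\ge n^C$ | $L_1$ | $\Omega(n^2\log U/\log(n\log U))$ | $O(n^2\log U)$ |
| binary | $L_\infty$ | not studied | $n+1$ |

## 7 Conclusions

With a black-box forward solver and data of moderate size, the $L_1$ inverse problem in $n$ binary variables takes $n^{2+o(1)}$ forward problems in the worst case. No rule for selecting or stabilizing the trial objectives improves the exponent. Under the unweighted $L_\infty$ norm, $n+1$ forward problems suffice.

The lower bounds do not cover algorithms that read the constraint matrix, such as the superadditive formulation of [13], or that add general constraints to the forward problem, such as the trust regions of [2]. Our binary instances may have exponentially many rows. It remains to determine the correct logarithmic factors, and whether a nearly quadratic bound holds for a single hidden knapsack constraint.
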